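# The exact value of side payments in a bilevel knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bilevel knapsack problem of Chen and Zhang, a leader and a selfish follower fill separate knapsacks, and an item packed by both has its profit changed by a modifier $a_i$. The leader wants to maximize the total profit. Qiu and Kern obtained the tight ratios $3/2$ (all $a_i\le0$) and $2$ (in general) against the cooperative optimum $OPT$, and raised the question of side payments. We let the leader attach non-negative payments to individual items, of total amount at most $\beta\cdot OPT$, and count these payments as transfers. For every $\beta\ge0$ we determine the fraction of $OPT$ that is lost in the worst case over all items and capacities. With non-negative modifiers the loss vanishes at $\beta=1/2$. With non-positive or arbitrary modifiers it is positive for every $\beta$ and asymptotic to $1/(8\beta)$. In the non-positive case it is piecewise linear with infinitely many pieces. For fixed rational $\beta>0$, each bound can be approached in polynomial time. Beating it by a constant is NP-hard, even when the budget suffices to enforce $OPT$.

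*Keywords:* Bilevel, Knapsack, Side payments, Lower bound, Stackelberg

## 1. Introduction

A knapsack problem becomes a Stackelberg game when two players decide in turn: a *leader* commits to an action, and a *follower* then packs a knapsack to his own advantage. In the variant of Dempe and Richter [3] the leader sets the capacity, and in that of DeNegre [4] she removes items. Caprara et al. [5] showed that these variants are $\Sigma_2^p$-complete.

We study the variant of Chen and Zhang [1]. Each player owns a knapsack, and both choose from the same items. Item $i$ yields $p_i$ if one player packs it, and $p_i+a_i$ to each player if both do. The follower maximizes his own profit, while the leader maximizes the sum of the two profits. The model is *beneficial* if all $a_i\ge0$, *competitive* if all $a_i\le0$, and *mixed* if the signs are unrestricted. In the motivating application, a government and a company invest in projects.

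Chen and Zhang compared the leader's result with the optimum $OPT$ of two cooperating players. They gave constant-factor algorithms and lower bounds of $3/2$ for the competitive model and $2$ for the beneficial model. Qiu and Kern [2] matched these bounds and obtained the ratio $2$ for the mixed model. They close by raising the subject of side payments, noting that arbitrarily small payments settle the follower's ties in the leader's favour. We ask how far larger payments improve the ratios. In the application, such payments are subsidies for individual projects.

Payments have been studied in related games. Monderer and Tennenholtz [6] allow payments that depend on the whole outcome. Pferschy et al. [7] let a revenue-maximizing leader attach incentives to knapsack items, a problem that Grüne et al. [8] proved $\Sigma_2^p$-complete. Our question is closest to that of Augustine et al. [9], who ask what a limited subsidy budget achieves in network design. In their broadcast games, about 37% of the optimal cost always suffices to enforce an optimum. We know of no earlier bounds of this kind for the present problem.

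We determine the worst-case fraction $L(\beta)$ of $OPT$ that is lost when the leader may promise a total of $\beta\cdot OPT$ (*cf.* Fig. 1). The corresponding ratio is $1/(1-L(\beta))$. The worst case is taken over all capacities, payments are non-negative, and they do not change the total profit. The values are the same whether the follower breaks ties for or against the leader.

| Model | No payments [1,2] | Payments on items: $L(\beta)$ | One lump sum |
|---|---|---|---|
| beneficial | $1/2$ | $\max\{0,\frac12-\beta\}$ | $\max\{0,\frac12-\beta\}$ |
| competitive | $1/3$ | $\displaystyle\max_{x\in\mathbb Z,\ x\ge1}\frac{x-2\beta}{x(x+2)}$ | $\max\{0,\frac{1-2\beta}3\}$ |
| mixed | $1/2$ | $\displaystyle\max_{x\in\mathbb R,\ x\ge1}\frac{x-2\beta}{x(x+1)}$ | $\max\{0,\frac12-\beta\}$ |

**Fig. 1.** Exact worst-case losses. From now on, $L(\beta)$ denotes the third column for the model under discussion.

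In the competitive model, $L$ is piecewise linear with vertices
$$\Big(\frac{k(k+1)}{4k+6},\ \frac1{2k+3}\Big),\qquad k=0,1,2,\dots$$
Thus the ratio $3/2$ of [2] begins the sequence $3/2,\ 5/4,\ 7/6,\ 9/8,\dots$, reached at the budgets $0,\ 1/5,\ 3/7,\ 2/3,\dots$ In the mixed model, $L(\beta)=\frac12-\beta$ for $\beta\le\frac16$ and $L(\beta)=(\sqrt{1+2\beta}-\sqrt{2\beta})^2$ for $\beta\ge\frac16$.

In both of these models, no constant multiple of $OPT$ suffices to enforce the optimum. Guaranteeing a loss of at most $\epsilon$ requires a budget of $(1+o(1))\,OPT/(8\epsilon)$. By contrast, a lump sum of $OPT/2$, paid for one prescribed packing, always enforces the optimum.

For fixed rational $\beta>0$, the ratio $1/(1-L(\beta))$ is also the threshold of polynomial-time approximability, unless $P=NP$. This holds even when an algorithm is compared with the best leader who has the same budget.

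Section 2 defines the problem and disposes of large penalties. Section 3 contains the lower bounds, and Section 4 the matching strategies. Section 5 treats lump sums and lists open problems.

## 2. Bilevel knapsack with side payments

Let $N$ be a set of items with rational weights $w_i>0$, profits $p_i\ge0$ and modifiers $a_i$. For a vector $f$, write $f(S)=\sum_{i\in S}f_i$. A pair $(X,Y)$ of item sets is *feasible* if $w(X)\le W_1$ and $w(Y)\le W_2$. Its total profit is
$$T(X,Y)=p(X)+p(Y)+2a(X\cap Y).$$
Let $OPT$ be the maximum of $T$ over feasible pairs. We assume $OPT>0$.

The leader makes an *offer* $(X,s)$, consisting of her packing $X$ and a vector $s\ge0$. The follower receives $s_i$ if he packs item $i$. A *response* is an optimal solution of
$$\max\ \{\,p(Y)+a(X\cap Y)+s(Y)\ :\ w(Y)\le W_2\,\}.\tag{P}$$
We call the objective of (P) the follower's *payoff*. A *$\delta$-response* is a feasible set whose payoff is within $\delta$ of the maximum.

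An offer is *affordable* if $s(N)\le\beta\cdot OPT$. It *guarantees* $V$ if $T(X,Y)\ge V$ for every response $Y$. Our positive results provide such guarantees. Our lower bounds hold even if the leader selects the response and only the amount $s(Y)$ actually paid counts against her budget.

**Example.** Let $W_1=1$ and $W_2=4$. Item 0 has $(w,p,a)=(1,3,-3/2)$, and items 1 and 2 have $(w,p,a)=(2,1,0)$. The optimum $5$ gives item 0 to the leader and the others to the follower. The follower gains $1/2$ by exchanging either of his items for item 0. A lump sum of $1/2$ removes this gain. Payments on items must protect both items separately, so they cost $1$.

### 2.1. Removing large penalties

Call an instance *mild* if $a_i\ge-p_i/2$ for all $i$. The *mild version* of an instance has modifiers $\tilde a_i=\max\{a_i,-p_i/2\}$, and we denote its total profit by $\tilde T$. It belongs to the same model as the original instance.

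Let $H=\{i:a_i<-p_i/2\}$. We have $\tilde T\ge T$ and $\tilde T(X,Y)=T(X\setminus(H\cap Y),Y)$, so the two instances have the same $OPT$. The threshold $p_i/2$, and the idea of leaving items of $H$ to the follower, come from [2, Section 4.2].

**Lemma 1.** *Let $Y$ be a $\delta$-response to $(X,s)$ in the mild version, and let $X^\circ=X\setminus(H\cap Y)$. Every response $Z$ to $(X^\circ,s)$ in the original instance is a $\delta$-response to $(X,s)$ in the mild version, and $T(X^\circ,Z)\ge\tilde T(X,Z)-2\delta$.*

**Proof.** Let $u$ be the payoff under $(X^\circ,s)$ in the original instance, and $\tilde u$ the payoff under $(X,s)$ in the mild version. The difference $g=u-\tilde u$ is additive. Its item values are $p_i/2\ge0$ on $X\cap H\cap Y$, negative on $(X\cap H)\setminus Y$, and zero elsewhere. Hence $g(Z)\le g(Y)=p(X\setminus X^\circ)/2$. Since $u(Z)\ge u(Y)$,
$$0\le g(Y)-g(Z)\le\tilde u(Z)-\tilde u(Y)\le\delta .$$
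In particular, $Z$ is a $\delta$-response in the mild version. Moreover,
$$T(X^\circ,Z)-\tilde T(X,Z)=2g(Z)-2g(Y)\ge-2\delta.\qquad\square$$

## 3. Lower bounds

### 3.1. The beneficial model

Let $\beta<1/2$, $W_1=1$ and $W_2=2$. Item 1 has $(w,p,a)=(1,0,\frac12)$. Item 2 has $(w,p,a)=(2,\frac12+\beta+\xi,0)$, where $\xi>0$ is small.

Packing item 1 twice gives $OPT=1$. If the follower omits item 2 and is paid at most $\beta$, his payoff is at most $\frac12+\beta$. Every response within the budget is therefore $\{2\}$, and the loss is $\frac12-\beta-\xi$.

### 3.2. The competitive and mixed models

We extend the two-item example of [2, Section 2] so that the follower can make room for one item in many different ways. Take integers $h\ge k\ge1$ with $x:=h/k>2\beta$, and let $W_2=2h$. There are $h$ *base items* of weight $2$, and one *bait* with
$$(w,p,a)=(2k-1,\ P,\ -P/2).$$
The other data are as follows.

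| Model | $k$ | $(p,a)$ of a base item | $W_1$ | $v$ |
|---|---|---|---|---|
| competitive | $1$ | $(1,0)$ | $1$ | $1$ |
| mixed | arbitrary | $(0,\frac12)$ | $2h+2k-1$ | $\frac12$ |

Call a base item *active* if it lies in $Y$ (competitive model) or in $X\cap Y$ (mixed model). An active item adds $1$ to the total profit and $v$ to the follower's profit. Other base items add nothing. The bait adds $P$ to the total profit whether it is packed once or twice. Hence $OPT=P+h$. Put
$$\pi=h\Big(\frac P{2k}-v\Big).$$

**Lemma 2.** *A response $Y$ containing the bait has $T(X,Y)\le OPT-k$. A response without the bait has $s(Y)\ge\pi$.*

**Proof.** The bait leaves the follower room for at most $h-k$ base items, which proves the first claim.

Suppose that $Y$ omits the bait and that $d$ base items are active. Assign to each base item its contribution to the follower's payoff, which is zero if the item is not in $Y$. These $h$ numbers sum to at most $vd+s(Y)$. The follower can give up the $k$ base items with the smallest numbers and pack the bait. This costs him at most $\frac kh(vd+s(Y))$ and brings him an amount $g\ge P/2$. As $Y$ is a response, the cost is at least $g$, so
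$$s(Y)\ \ge\ \pi+v(h-d)+\frac hk\Big(g-\frac P2\Big)\ \ge\ \pi.\tag{1}$$
This proves the second claim. $\square$

Since $x>2\beta$, the difference $\pi-\beta(P+h)$ is strictly increasing in $P$. It vanishes at
$$P_0=\frac{2kh(v+\beta)}{h-2k\beta},\qquad\text{where}\qquad\frac k{P_0+h}=\frac{x-2\beta}{x(x+2v)}.\tag{2}$$
For $P$ slightly above $P_0$, every response within the budget contains the bait, and the relative loss is at least $k/(P+h)$. Subject to $x>2\beta$, the number $x$ can be any positive integer in the competitive model and any rational $x\ge1$ in the mixed model. Together with Section 3.1, this proves the following.

**Theorem 1.** *In each of the three models, let $\beta\ge0$ and $0<\epsilon\le L(\beta)$. There is an instance in which every offer $(X,s)$ and response $Y$ with $s(Y)\le\beta\cdot OPT$ satisfy $T(X,Y)<(1-L(\beta)+\epsilon)\,OPT$.*

**Remark 1.** In the competitive example, take $h=n-1$ and let $P\to\infty$. This shows that enforcing the exact optimum with $n$ items can cost arbitrarily close to $\frac{n-1}2\,OPT$.

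### 3.3. Instances in which the budget suffices

Theorem 1 leaves open whether an algorithm can do better on instances where a better offer exists. We exclude this by adding small items to the examples.

**Theorem 2.** *Fix a model, a rational $\beta>0$ and $0<\epsilon\le L(\beta)$. Consider the instances in which some affordable offer guarantees $OPT$. Unless $P=NP$, no polynomial-time algorithm finds on each of them an offer $(X,s)$ that has a response $Y$ with*
$$s(Y)\le\beta\cdot OPT\quad\text{and}\quad T(X,Y)\ge(1-L(\beta)+\epsilon)\,OPT.\tag{3}$$

**Proof.** We reduce from the NP-complete problem Partition [10]. Given positive rationals $q_j$ $(j\in J)$ with $q(J)=1$, we seek $J^*\subseteq J$ with $q(J^*)=\frac12$. Let $\mu$ be half the reciprocal of a common denominator of the $q_j$. Every subset sum below $\frac12$ is then at most $\frac12-\mu$.

We build an instance containing an item of weight $q_j$ for each $j\in J$. Assuming that $J^*$ exists, we show that an affordable offer guarantees $OPT$, and that (3) forces $q(X\cap J)=\frac12$. Running the algorithm for its time bound and testing $X\cap J$ then decides Partition.

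*The beneficial model.* Here $\beta<\frac12$. Let $W_1=\frac32$, $W_2=2$ and $\xi=\mu/8$. The triples $(w,p,a)$ are $(1,0,\frac38)$ for item 1, $(2,\frac12+\beta-\xi,0)$ for item 2, and $(q_j,0,q_j/4)$ for $j\in J$.

Every packing of the leader has $a(X)\le\frac12$, with equality for $X=\{1\}\cup J^*$. Hence $OPT=1$, and this packing with the payment $s_1=\beta$ guarantees $OPT$.

Under (3), the response omits item 2. Its payoff must still be at least $p_2$, so $a(X)\ge\frac12-\xi$. This forces $1\in X$ and $\frac12-4\xi\le q(X\cap J)\le\frac12$. Since $4\xi<\mu$, we get $q(X\cap J)=\frac12$.

*The competitive and mixed models.* Choose $h,k$ so that the ratio in (2) exceeds $L(\beta)-\epsilon/2$. Take the instance of Section 3.2, raise $W_1$ by $\frac12$, and add the items $(q_j,\,4\kappa q_j,\,-2\kappa q_j)$ for $j\in J$. Here $\kappa>0$ is a small rational constant. Let $\xi=\kappa\mu$, and define $P$ by the linear equation
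$$b:=\beta(P+h+2\kappa)=\pi+\frac hk(3\kappa+\xi).$$
As $\kappa\to0$, we have $P\to P_0>1$, uniformly in $\mu$. We can therefore fix $\kappa$, independently of the Partition instance, so that
$$P>1,\qquad4\kappa h<\tfrac12,\qquad\frac{k-2\kappa}{P+h+2\kappa}>L(\beta)-\epsilon .$$

If the bait is packed and all base items are active, then the follower's knapsack is full and the leader has room $\frac12$ for $J$. Every other outcome has total profit at most $P+h-1+4\kappa$. Hence $OPT=P+h+2\kappa$ and $b=\beta\cdot OPT$.

Let the leader pack the bait and $J^*$, together with all base items in the mixed model. Let her offer $b/h$ on each base item. Any $k$ base items now give the follower $P/2+3\kappa+\xi$, whereas the bait and all of $J$ give him $P/2+3\kappa$. A single base item gives him more than all of $J$. His only response is therefore the set of all base items, and the offer guarantees $OPT$.

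Conversely, suppose that (3) holds. A response containing the bait has total profit at most $OPT-(k-2\kappa)$, so $Y$ omits the bait. The exchange in Lemma 2 leaves room for all of $J$. Thus (1) holds with $g$ equal to the follower's payoff from the bait and $J\setminus Y$. From $s(Y)\le b$ we get
$$v(h-d)+\frac hk\Big(g-\frac P2\Big)\le\frac hk(3\kappa+\xi)<\frac12 .$$
Both terms on the left are non-negative. It follows that $d=h$, so $Y\cap J=\emptyset$. It also follows that $X$ contains the bait, since otherwise $g\ge P$. Hence $q(X\cap J)\le\frac12$, and
$$4\kappa-2\kappa\,q(X\cap J)\le g-P/2\le3\kappa+\xi .$$
This gives $q(X\cap J)\ge\frac12-\frac\mu2$, and so $q(X\cap J)=\frac12$. $\square$

## 4. Matching strategies for the leader

By Lemma 1 we may work with mild instances. Fix a feasible pair $(A,B)$ with $\sigma:=T(A,B)>0$. It need not be optimal. Define
$$c_i=\begin{cases}-a_i,&i\in A,\\0,&i\notin A,\end{cases}\qquad m_i=p_i-2c_i\ge0 .$$
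When the leader packs $A$, the total profit is $p(A)+m(Y)$ and the follower's payoff is $m(Y)+c(Y)+s(Y)$. Put
$$Q=m(B),\qquad E=\sum_{i\in A\setminus B}\max\{c_i,0\}\le\frac{p(A)}2=\frac{\sigma-Q}2 .$$

A *proposal* is a triple $(A,B,s)$ in which $s\ge0$ vanishes outside $B$. A feasible set $Y$ is *acceptable* if its payoff under $(A,s)$ is at least that of $B$. In particular, every response is acceptable. For a set $Y$, write
$$\ell=\sigma-T(A,Y)=m(B)-m(Y),\qquad D=B\setminus Y,\qquad G=(Y\cap A)\setminus B .$$
We call $\ell$ the *loss* of $Y$. Comparing the payoffs of $Y$ and $B$ shows that every acceptable set satisfies
$$\ell+s(D)+c(D)\le c(G)\le E,\qquad\ell\le m(D)\le Q.\tag{4}$$

### 4.1. The beneficial and mixed models

In these two models it suffices to divide the budget in proportion to $m$.

**Algorithm 1.** Offer $s_i=\theta m_i$ for $i\in B$, where $\theta=\beta\sigma/Q$. If $Q=0$, offer nothing.

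**Lemma 3.** *In a mild beneficial or mixed instance, Algorithm 1 promises at most $\beta\sigma$, and every acceptable set has loss at most $L(\beta)\sigma$.*

**Proof.** The bound on the payments is immediate. Scale profits so that $\sigma=1$, and assume $\ell>0$. Since $c_i=(p_i-m_i)/2\ge-m_i/2$, inequality (4) gives
$$\ell+(\theta-\tfrac12)\,m(D)\le E .$$

If $\theta\le\frac12$, then $\ell\le\frac{1-Q}2+(\frac12-\theta)Q=\frac12-\beta\le L(\beta)$.

If $\theta>\frac12$, then $(\theta+\frac12)\ell\le E$. This is impossible in the beneficial model, where $E=0$. In the mixed model, put $x=Q/\ell\ge1$. Then $2\beta/x+\ell\le2E\le1-x\ell$, and so $\ell\le\frac{x-2\beta}{x(x+1)}\le L(\beta)$. $\square$

### 4.2. The competitive model

Now $c\ge0$. By (4), the proportional payment $s=\theta m$ on $B$ costs $\theta Q$ and ensures
$$\ell\le\frac E{1+\theta}\quad\text{for every acceptable set.}\tag{5}$$
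Arguing as in Lemma 3 would give the maximum of $\frac{x-2\beta}{x(x+2)}$ over *real* $x\ge1$. To reach the maximum over integers, we move part of the budget to the most valuable items. If the follower still causes too much loss, the leader lets him have the items he wants and packs some of his former items herself.

Scale profits so that $L(\beta)\sigma=1$, and let $b=\beta\sigma$. Our aim is a loss of at most $1$. The definition of $L$ implies
$$b\ge\tfrac12\,x(\sigma-x-2)\quad\text{for all integers }x\ge0.\tag{6}$$
Define
$$\gamma=p(A)-2E,\qquad k=\lfloor Q+\gamma\rfloor,\qquad\psi=Q-k .$$
Then $\gamma\ge p(A\cap B)$, $0\le\psi+\gamma<1$ and $\sigma=2E+k+\psi+\gamma$. For $x=k$ and $x=k+1$, inequality (6) reads
$$b\ge k(E-1)+\tfrac k2(\psi+\gamma),\qquad b\ge(k+1)(E-1)-\tfrac{k+1}2(1-\psi-\gamma).\tag{7}$$
Finally, let
$$K=\{i\in B:m_i>1\},\qquad r=k-|K|\ge0,\qquad R=m(B\setminus K)\le r+\psi .$$

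**Algorithm 2.** Choose the payments according to the first case that applies.

*Case 1: $Q(E-1)\le b$.* Offer $s=\max\{E-1,0\}\,m$ on $B$.

*Case 2: $R\le1$.* Offer $E-1$ on each item of $K$.

*Case 3: otherwise.* Here $r\ge1$, since $1<R\le r+\psi$. Define a vector $z$ on $B$ as follows.

- On $K$, let $z_i=1$.
- If $r=1$, let $z_i=1$ for one item of largest $m_i$ in $B\setminus K$, and $z_i=0$ for the other items of $B\setminus K$.
- If $r\ge2$, let $z_i=m_i/(1+\psi/2)$ on $B\setminus K$.

Offer $s=t\,m+\frac\rho2z$ on $B$, where
$$t=\frac{b-k(E-1)}\psi,\qquad\rho=2(E-1-t).$$

These payments are well defined and non-negative. Indeed, outside Case 1 we have $E>1$, and $k(E-1)\le b<Q(E-1)$ by (7). Hence $\psi>0$, $t\ge0$ and $\rho>0$.

**Lemma 4.** *In a mild competitive instance, Algorithm 2 promises at most $b$. From any acceptable set $Y$ of loss greater than $1$, one can construct in polynomial time either*

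*(i) a feasible set $B'$ of loss at most $1$ whose payoff under $(A,s)$ exceeds that of $Y$, or*

*(ii) a proposal $(A',B',s')$ with $s'(N)\le b$, all of whose acceptable sets $Z$ satisfy $T(A',Z)\ge\sigma-1$.*

**Proof.** In Case 1 the cost is at most $b$, and (5) gives $\ell\le1$. In Case 2 the cost is at most $k(E-1)\le b$. If $D$ meets $K$, then (4) gives $\ell\le E-(E-1)=1$, and otherwise $\ell\le m(D)\le R\le1$. So in these two cases no acceptable set has loss greater than $1$.

Consider Case 3. We have $z(B)\le k$. For $r=1$ this is clear, and for $r\ge2$ it follows from $R\le r+\psi\le r(1+\psi/2)$. The cost is thus at most $tQ+(E-1-t)k=b$.

Substitute $b=k(E-1)+t\psi$ in (7). The first inequality gives $2t\ge k$. The second then gives
$$(k+1)(1-\psi-\gamma)\ge\rho+2t(1-\psi)\ge\rho+k(1-\psi).$$
We record these facts as
$$2t\ge k,\qquad\rho+\psi+(k+1)\gamma\le1.\tag{8}$$

Let $Y$ be acceptable with $\ell>1$. Then $m(D)>1$, and (4) yields
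$$1+t+\tfrac\rho2z(D)<c(G)\le E=1+t+\tfrac\rho2 .$$
Consequently,
$$z(D)<1,\qquad2\,(E-c(G))<\rho.\tag{9}$$

Choose an inclusion-minimal $D'\subseteq D$ such that
$$B'=(B\setminus D')\cup G$$
fits the follower's knapsack. Such a set exists because $(B\setminus D)\cup G\subseteq Y$, and it can be found by deleting items from $D$ one at a time.

The vectors $c$ and $s$ are non-negative and vanish outside $A\cup B$, and $Y\cap(A\cup B)\subseteq B'$. Hence $c(B')+s(B')\ge c(Y)+s(Y)$. If $m(D')\le1$, then $m(B')\ge Q-1>m(Y)$, and (i) holds.

Assume from now on that $m(D')>1$. By (9), $D'$ avoids $K$, so $|D'|\ge2$. Let $j$ be an item of smallest $m_j$ in $D'$, and put
$$A'=(A\setminus G)\cup(D'\setminus\{j\}).$$
Minimality of $D'$ gives $w(B)-w(D'\setminus\{j\})+w(G)>W_2\ge w(B)$. Thus $w(D'\setminus\{j\})<w(G)$, and $A'$ fits the leader's knapsack. Let $m',Q',E'$ be defined for $(A',B')$ as $m,Q,E$ were for $(A,B)$.

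Let $F=A\cap D'$, and note that $m(F)\le p(F)\le\gamma$. In passing from $(A,B)$ to $(A',B')$, the items of $G$ and of $D'\setminus(F\cup\{j\})$ only change owner. The items of $F\cup\{j\}$ leave the follower's knapsack, with no change on the leader's side. Hence
$$\ell_0:=\sigma-T(A',B')=m(F\cup\{j\})\le m_j+\gamma.\tag{10}$$
The set $A'\setminus B'$ is the disjoint union of $A\setminus(B\cup G)$, $F$ and $D'\setminus(F\cup\{j\})$. On the last of these sets, $-2a_i\le p_i=m_i$. With (9), this gives $2E'\le\rho+2c(F)+m(D')-\ell_0$. Since $2c(F)+\ell_0\le p(F)+m_j$, we obtain
$$2(E'+\ell_0)\le\rho+\gamma+m(D')+m_j.\tag{11}$$

*Suppose $r=1$.* By (9), $D'$ omits an item of largest $m_i$ in $B\setminus K$. Therefore $m(D')+m_j\le R\le1+\psi$. Now (8) and (11) give $E'+\ell_0\le1$. By (5), applied to $(A',B')$, the choice $s'=0$ satisfies (ii).

*Suppose $r\ge2$.* Then $k\ge2$. Put $y=\rho+\psi+\gamma$, so that $y+2\gamma\le1$ by (8). Inequality (9) gives $m(D')<1+\psi/2$, and hence $m_j<\frac12+\frac\psi4$. Using (11) first and (10) last, we get
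$$2(E'+\ell_0-1)\le y-\tfrac\psi4-\tfrac12\le\tfrac y2-\tfrac\psi4-\gamma\le y\big(\tfrac12-\tfrac\psi4-\gamma\big)\le y(1-\ell_0).$$
That is, $E'\le(1+\frac y2)(1-\ell_0)$. Offer $s'=\frac y2m'$ on $B'$. By (5), every acceptable set $Z$ satisfies
$$T(A',Z)\ge T(A',B')-(1-\ell_0)=\sigma-1 .$$

It remains to bound the cost $yQ'/2$. Since $\ell_0+p(A')\ge m(D')>1$, we have $Q'=\sigma-\ell_0-p(A')<\sigma-1$. Put $M=\sigma-k-2=2t+y$. By (8), $M\ge k+y$. Therefore
$$yQ'\le yM+y(k+1)\le M+(k+y)\le2M\le kM\le2b,$$
where the last step is (6). This proves (ii). $\square$

Now apply Lemmas 3 and 4 to an optimal pair of the mild version. If the set $Y$ in Lemma 4 is a response, then (i) is impossible. So either $(A,s)$ or $(A',s')$ has the required guarantee. Lemma 1 with $\delta=0$ carries the guarantee over to the original instance, and we arrive at the converse of Theorem 1.

**Theorem 3.** *In each of the three models and for every $\beta\ge0$, every instance has an affordable offer that guarantees $(1-L(\beta))\,OPT$.*

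### 4.3. Computing the offer

We use two published results. For fixed $\eta>0$, a feasible pair of total profit at least $(1-\eta)OPT$ can be computed in polynomial time [2, Theorem 1]. The ordinary knapsack problem has a fully polynomial approximation scheme [11].

Fix a rational $\beta>0$ and a small rational $\eta\in(0,\beta)$. In the mild version, compute $(A,B)$ with $\sigma\ge(1-\eta)OPT$, and let $\delta=\eta^2\sigma$. Under an affordable offer, the follower's payoff in a mild instance is at most $(1+\beta)OPT$. We can therefore compute a $\delta$-response to any affordable proposal in polynomial time. Replacing it by the proposed set whenever that set is better, we may assume that it is acceptable.

Run Algorithm 1 or 2 with $\beta-\eta$ in place of $\beta$, and compute an acceptable $\delta$-response. If its loss exceeds $L(\beta-\eta)\sigma$, we are in the competitive model and apply Lemma 4. In case (i), $B'$ is itself a $\delta$-response. In case (ii), we compute an acceptable $\delta$-response to the new proposal. In all cases we obtain an offer $(X,s)$ and a $\delta$-response $Y$ with
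$$s(N)\le(\beta-\eta)\sigma,\qquad\tilde T(X,Y)\ge(1-L(\beta-\eta))\sigma .$$

The true response may differ from $Y$. We control it by a small additional share of the profit, as is done for approximately incentive-compatible contracts by Dütting et al. [12]. Let $m$ now be the vector associated with $X$, and obtain $s^+$ from $s$ by adding $\eta m_i$ for each $i\in Y$. This costs at most $\eta\,OPT$, so $(X,s^+)$ is affordable.

No set gains more from this change than $Y$, so $Y$ remains a $\delta$-response. Under $s$, the payoff of any feasible set $Z$ exceeds that of $Y$ by at most $\delta$. Hence every $\delta$-response $Z$ to $(X,s^+)$ has $\eta\,m(Y\setminus Z)\le2\delta$, and so
$$\tilde T(X,Z)\ge\tilde T(X,Y)-2\eta\sigma .$$
By Lemma 1, the offer $(X\setminus(H\cap Y),s^+)$ guarantees $(1-L(\beta-\eta)-4\eta)\sigma$ in the original instance. Since $L$ is continuous, taking $\eta$ small enough gives the following.

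**Theorem 4.** *Fix a model, a rational $\beta>0$ and $\epsilon>0$. An affordable offer that guarantees $(1-L(\beta)-\epsilon)\,OPT$ can be computed in polynomial time.*

No offer yields more than $OPT$. Thus, unless $P=NP$, Theorems 2 and 4 identify $1/(1-L(\beta))$ as the approximation threshold for finding the best affordable offer. This holds under both optimistic and pessimistic tie-breaking.

## 5. Remarks

The slow decay of $L$ comes from attaching payments to items. Suppose instead that the leader may promise a lump sum of at most $\beta\cdot OPT$, payable only if the follower packs exactly a prescribed set.

**Proposition 1.** *With a lump sum, the worst-case loss is $\max\{0,\frac12-\beta\}$ in the beneficial and mixed models, and $\max\{0,\frac{1-2\beta}3\}$ in the competitive model.*

**Proof.** The proof of Lemma 1 does not use additivity of the payments, so we may assume that the instance is mild. Take an optimal pair $(A,B)$, scale to $OPT=1$, and promise $\beta$ for $B$. As in (4), a response other than $B$ satisfies
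$$\ell+\beta+c(D)\le E\le\frac{1-Q}2 .$$
In general $c(D)\ge-Q/2$, which gives $\ell\le\frac12-\beta$. In the competitive model $c(D)\ge0$ and $\ell\le Q$, which gives $3\ell\le1-2\beta$.

For the lower bounds, use the instance of Section 3.1 and the competitive instance of Section 3.2 with $h=1$. There the follower can hold at most one item. A lump sum for a non-empty set is then an item payment, and paying for the empty set does not help. $\square$

Two questions remain open. First, our beneficial and competitive examples have $W_1<W_2$, while the mixed examples of Section 3.2 have $W_1>W_2$. We have not determined the loss for a prescribed ratio of the capacities. Second, our budget is fixed in advance. It would be interesting to find the exact loss when the leader must cover her payments from the profit of her own knapsack, which itself depends on the follower's response.
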